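\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Can}{{\mathcal{C}(\mathcal{K})}}
\newcommand{\Ind}{\mathbf{I}}
\newcommand{\tpl}[1]{\mathbf{#1}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\isas}{\sqsubseteq^{*}}
\newcommand{\core}{\textit{DL-Lite}_{\textit{core}}}
\newcommand{\corebag}{\textit{DL-Lite}_{\textit{core}}^{\textit{bag}}}
\newcommand{\balg}{\mathrm{BALG}^1_\varepsilon}
\newcommand{\veedot}{\mathbin{\dot\vee}}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}
\declaretheorem[sibling=theorem,style=definition,qed=$\lozenge$]{example}
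\declaretheorem[sibling=theorem,style=definition]{remark}

\begin{document}

\title{A Short Proof of Rewritability for Rooted Queries\\
over $\core$ with Bag Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ontology-based data access relies on query rewriting, which turns a query over
an ontology into a query over the data alone. Under bag semantics the rewriting
must also return the right multiplicities. Nikolaou et al.\ (2017) showed that
rooted conjunctive queries over satisfiable $\core$ ontologies have such
rewritings in a relational calculus for bags. Their proof first shows that a
canonical model is universal, and then classifies the matches of the query in
that model. We obtain both rewritability and universality from one induction on
the number of existential variables. The induction step is an inequality that
holds in every model and is an equality in the canonical one. The proof is
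self-contained and effective.
\end{abstract}

\section{Introduction}

In ontology-based data access (OBDA), a database is queried through an ontology
that supplies a vocabulary and background knowledge~\cite{Poggi08}. The ontology
is usually written in a logic of the \textit{DL-Lite} family, because its axioms
can then be compiled into the query~\cite{Calvanese07}. The classical theory
treats relations as sets, whereas databases keep duplicates. Nikolaou, Kostylev,
Konstantinidis, Kaminski, Cuenca Grau and Horrocks~\cite{Nikolaou17} therefore
gave OBDA a bag semantics. In it, the certain multiplicity of an answer is its
least multiplicity over all models.

\begin{example}\label{ex:intro}
A shop records which products are ordered and who delivers them. Its TBox is
\[
\T_{\textit{ex}}=\{\mathsf{Order}\isa\exists\mathsf{sentBy},\ \
\exists\mathsf{sentBy}^-\isa\mathsf{Courier}\}.
\]
The data contain $\mathsf{Order}(\mathit{pen})$ six times and
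$\mathsf{sentBy}(\mathit{pen},\mathit{Ace})$ twice. Every model must add four
occurrences of $\mathsf{sentBy}$ that start at $\mathit{pen}$. Consider the
query $q(x)=\exists y.\,\mathsf{sentBy}(x,y)\wedge\mathsf{Courier}(y)$, and keep
$\mathsf{Courier}$ as small as the TBox allows. The answer $\mathit{pen}$ has
multiplicity $6\cdot6$ if the four new occurrences end at $\mathit{Ace}$, and
$2\cdot2+4\cdot4$ if they end at one new element. If they end at four different
new elements, it has multiplicity $2\cdot2+4\cdot 1=8$. No model does better:
the recorded occurrences contribute at least $2\cdot2$, and each added occurrence
contributes at least $1$, wherever it ends.
\end{example}

The main result of~\cite{Nikolaou17} concerns \emph{rooted} conjunctive queries
(CQs), whose variables are all connected to answer variables or individuals. It
says that, for $\core$ TBoxes, they are rewritable to $\balg$-queries, a
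relational calculus for bags. The proof has two parts. The first shows that a
canonical model minimises the multiplicities of all rooted CQs. It numbers the
occurrences of every fact and builds a partly injective homomorphism between the
numbered structures. The second partitions the matches in the canonical model by
the set of variables sent to anonymous elements. It then decides which of these
sets can arise and rewrites each one separately.

We show that the reasoning at the end of Example~\ref{ex:intro}, applied to one
atom at a time, replaces both parts. Our contributions are the following.
\begin{enumerate}[noitemsep,leftmargin=*]
\item We prove a two-term recurrence for rooted CQs over $\core$
(Lemma~\ref{lem:rec}). One term accounts for the recorded occurrences of a role
atom and the other for the added ones. It is a lower bound in every model and is
exact in the canonical model.
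\item We deduce, in a single induction, the rewritability theorem
of~\cite{Nikolaou17} and the universality of the canonical model of a satisfiable
ontology (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). As
in~\cite{Nikolaou17}, rooted CQs may be disconnected and may contain individuals,
equalities and repeated atoms; TBoxes may contain disjointness axioms; and models
may have infinite multiplicities.
\end{enumerate}
The argument needs no numbered occurrences, no injectivity condition on
homomorphisms, and no partition over sets of variables. Complete proofs are in
the appendix, and they rely on no earlier result.

\section{Preliminaries}

\noindent\textbf{Syntax of Ontologies }
Let $\Ind$ be a countably infinite set of \emph{individuals}. A \emph{term} is an
individual or a variable. We write $A$ for atomic concepts (unary predicates) and
$P$ for atomic roles (binary predicates). \emph{Roles} $R,S$ have the form $P$ or
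$P^-$, where $(P^-)^-=P$ and $P^-(s,t)$ is another way to write $P(t,s)$.
\emph{Concepts} $C,D$ have the form $A$ or $\exists R$. A $\core$ \emph{TBox}
$\T$ consists of finitely many \emph{inclusions} $C\isa D$ and \emph{disjointness
axioms} $\mathsf{Disj}(C,D)$. We write $\isas$ for the reflexive and transitive
closure of its inclusions. \emph{Assertions} are expressions $A(a)$ and $P(a,b)$
with $a,b\in\Ind$.

\smallskip\noindent\textbf{Queries }
A \emph{CQ} has the form $q(\tpl x)=\exists\tpl y.\,\phi$. Here $\phi$ is a
non-empty conjunction, possibly with repetitions, of atoms $A(t)$, $P(s,t)$ and
$z=t$, with $s,t\in\tpl x\cup\tpl y\cup\Ind$ and $z\in\tpl x\cup\tpl y$. The
variables $\tpl x$ are \emph{answer} variables and $\tpl y$ are
\emph{existential}. Atoms other than equalities are \emph{relational}. CQs are
required to be \emph{safe}: a possibly empty chain of equalities links each
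variable to a term of a relational atom.

A \emph{root} is an answer variable or an individual. The \emph{graph} of $q$
joins two terms when they share an atom, which may be an equality. The query is
\emph{rooted}~\cite{Bienvenu12,Nikolaou17} if each variable has a path to a root.
(In~\cite{Nikolaou17} the equality edges are contracted, which gives the same
class.)

\smallskip\noindent\textbf{Bags }
A \emph{bag} over a set assigns to each element a \emph{multiplicity} in
$\{0,1,\dots,\infty\}$. Bags are compared pointwise by $\subseteq$. Sums may be
infinite, and $0\cdot\infty=0$.

\section{\texorpdfstring{$\core$}{DL-Lite core} with Bag Semantics}

This section recalls the setting of~\cite{Nikolaou17}. A \emph{bag ABox} $\A$ is
a bag of assertions with finite total multiplicity. Together with a $\core$ TBox
it forms a $\corebag$ \emph{ontology} $\K=\langle\T,\A\rangle$. As
in~\cite{Nikolaou17}, distinct individuals denote distinct elements, so we let
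each individual denote itself. Remark~\ref{rem:una} removes this assumption.

\begin{definition}
A \emph{bag interpretation} $\I$ consists of a domain $\Delta^\I\supseteq\Ind$,
bags $A^\I$ over $\Delta^\I$, and bags $P^\I$ over $\Delta^\I\times\Delta^\I$. We
put
\[
(P^-)^\I(u,v)=P^\I(v,u),\qquad (\exists R)^\I(u)=\sum\nolimits_{v}R^\I(u,v).
\]
We call $\I$ a \emph{premodel} of $\K$ if each assertion has at least the
multiplicity in $\I$ that it has in $\A$, and $C^\I\subseteq D^\I$ for each
$C\isa D$ in $\T$. A premodel is a \emph{model} if, for each $\mathsf{Disj}(C,D)$
in $\T$, no element has positive multiplicity in both $C^\I$ and $D^\I$. An
ontology with a model is \emph{satisfiable}.
\end{definition}

The \emph{facts} of $\I$ are the expressions $A(u)$ and $R(u,v)$ of positive
multiplicity. If $R(u,v)$ is a fact, then $v$ is an \emph{$R$-neighbour} of $u$. A
\emph{homomorphism} is any map of elements that sends facts to facts; it need not
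respect multiplicities. We also regard $\A$ as a bag interpretation with domain
$\Ind$.

\begin{definition}
A \emph{valuation} of a CQ $q(\tpl x)$ in $\I$ maps the terms of $q$ to
$\Delta^\I$, fixes individuals and satisfies the equalities of $q$. Its
\emph{weight} is the product, over all occurrences of relational atoms in $q$, of
the multiplicities of their images. For a tuple $\tpl a$ of individuals,
$q^\I(\tpl a)$ is the total weight of the valuations that send $\tpl x$ to
$\tpl a$. The \emph{certain answers} are given by
$q^\K(\tpl a)=\min_\I q^\I(\tpl a)$, where $\I$ ranges over the models of $\K$. A
model $\I$ is \emph{universal} for a class of queries if $q^\I=q^\K$ throughout
the class.
\end{definition}

The target language corresponds to a bag algebra of Grumbach and
Milo~\cite{Grumbach96}. We only evaluate it over ABoxes.

\begin{definition}\label{def:balg}
The \emph{$\balg$-queries} $p$ are built as follows. Their answer variables are
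their free variables, and $p^\A$ gives a value to each assignment of individuals
to these variables.
\begin{itemize}[noitemsep,leftmargin=*]
\item[-] An atom $A(t)$ or $P(s,t)$ has its multiplicity in $\A$ as its value.
\item[-] $p_1\wedge p_2$ multiplies values, and $\exists y.\,p$ sums them over
$y\in\Ind$.
\item[-] $p\wedge(x=t)$, for $x$ an answer variable of $p$ and $t$ any term, has
the value of $p$ if the equality holds and $0$ otherwise.
\item[-] $p_1\vee p_2$, $p_1\veedot p_2$ and $p_1\setminus p_2$, for $p_1,p_2$ with
the same answer variables, turn values $m_1,m_2$ into $\max\{m_1,m_2\}$,
$m_1+m_2$ and $\max\{0,m_1-m_2\}$, respectively.
\end{itemize}
A CQ $q$ is \emph{rewritable} to $p$ over $\T$ if $q^{\langle\T,\A\rangle}=p^\A$
whenever $\langle\T,\A\rangle$ is satisfiable.
\end{definition}

\section{Canonical Models}

From now on $\K=\langle\T,\A\rangle$ is a $\corebag$ ontology. We use three
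families of $\balg$-queries from~\cite{Nikolaou17}. Let $\zeta_A(t)=A(t)$, let
$\zeta_{\exists R}(t)=\exists z.\,R(t,z)$ with $z$ fresh, and let
\[
\eta_C(t)=\bigvee\nolimits_{D\isas C}\zeta_D(t),\qquad
\theta_R(t)=\eta_{\exists R}(t)\setminus\zeta_{\exists R}(t).
\]
If $\I$ is a premodel, $a\in\Ind$ and $D\isas C$, then
$C^\I(a)\ge D^\I(a)\ge D^\A(a)$. Hence every premodel satisfies
\begin{equation}\label{eq:base}
C^\I(a)\ge\eta_C^\A(a)\quad\text{and}\quad R^\I(a,b)\ge R^\A(a,b)
\qquad\text{for all }a,b\in\Ind.
\end{equation}
So $\theta_R^\A(a)=\eta_{\exists R}^\A(a)-(\exists R)^\A(a)$ counts the occurrences
of $R$ that are missing at $a$. The canonical model supplies each of them with its
own copy of the usual \textit{DL-Lite} tree.

\begin{definition}\label{def:can}
The nodes of the tree $\W_R$ are the empty word $\epsilon$ and all words of roles
$R_1\cdots R_k$ such that $R_1=R$ and, for $1\le i<k$, we have
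$\exists R_i^-\isas\exists R_{i+1}$ and $R_{i+1}\ne R_i^-$. Each node $wS$ gives
the fact $S(w,wS)$ and the facts $A(wS)$ with $\exists S^-\isas A$. All facts have
multiplicity $1$.

The \emph{canonical interpretation} $\Can$ is obtained from $\A$ by raising the
multiplicity of each $A(a)$ to $\eta^\A_A(a)$ and attaching, for each $a\in\Ind$
and each role $R$, exactly $\theta_R^\A(a)$ copies of $\W_R$ to $a$. In each copy,
$\epsilon$ is identified with $a$, and the other nodes are fresh elements, called
\emph{anonymous}.
\end{definition}

For satisfiable $\K$, this is the canonical bag model of~\cite{Nikolaou17} with
the chase written out.\footnote{Entailment is used there in place of $\isas$. The
two agree when the left-hand concept is satisfiable with respect to $\T$. Our
proofs do not use this comparison.} We need only the following basic properties.

\begin{restatable}{lemma}{LemTree}\label{lem:tree}
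\textup{(a)} A node of $\W_R$ has at most one $S$-neighbour for each role $S$. A
concept $C$ has multiplicity $1$ at a node $wS$ if $\exists S^-\isas C$, and $0$
otherwise.

\noindent\textup{(b)} If $R(c,v)$ is a fact of a premodel $\I$, then there is a
homomorphism $h\colon\W_R\to\I$ with $h(\epsilon)=c$ and $h(R)=v$.
\end{restatable}

\begin{restatable}{lemma}{LemCan}\label{lem:can}
$\Can$ is a premodel of $\K$ in which both bounds in~\eqref{eq:base} are
equalities. It is a model if $\K$ is satisfiable.
\end{restatable}

\section{Rewritability of Rooted Queries}\label{sec:rew}

The idea is to pick an atom $R(t,y)$ that joins a root $t$ to an existential
variable $y$, and to split the occurrences of $R$ at $t$ into those recorded in
the ABox and the \emph{surplus}. For a recorded occurrence, $y$ is an individual
and can be treated as a root. There are at least $\theta_R(t)$ surplus
occurrences, and behind each of them lies an image of $\W_R$. We split occurrences
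rather than elements, so it does not matter where the surplus occurrences end or
whether these images overlap.

To keep track of the factors already dealt with, we extend CQs slightly.

\begin{definition}
A \emph{mixed query} is like a CQ, but may also contain equalities between
individuals and \emph{frozen atoms} $[R(s,t)]$ and $[\theta_R(t)]$, where $s$ and
$t$ are roots. Frozen atoms count as relational. In every interpretation, their
multiplicities under a valuation $\lambda$ are read from the ABox, as
$R^\A(\lambda(s),\lambda(t))$ and $\theta_R^\A(\lambda(t))$. Mixed queries must be
safe and rooted, and must contain a relational atom.
\end{definition}

Every rooted CQ is a mixed query. A mixed query is \emph{reduced} if no equality
mentions an existential variable. An equality between an existential variable $y$
and a term $s$ can always be deleted, provided that we substitute $s$ for $y$ and
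drop $\exists y$ when $s$ is not $y$. This preserves safety, rootedness and the
answers in every interpretation. So every mixed query can be reduced without
adding variables.

Let $q(\tpl x)$ be a reduced mixed query with an existential variable. Since $q$
is rooted, some atom joins a root $t$ to an existential variable $y$. This atom is
neither frozen nor an equality, so we can write it as $R(t,y)$. Fix one occurrence
$\alpha$ of it. The next notion, adapted from~\cite{Kontchakov10}, describes the
part of $q$ that follows $y$ into $\W_R$.

\begin{definition}\label{def:tw}
A \emph{tree witness} for $\alpha$ is a map $f$ from the terms of $q$ to the nodes
of $\W_R$ such that $f(y)=R$ and, for $Z=\{s\mid f(s)\neq\epsilon\}$,
\begin{itemize}[noitemsep,leftmargin=*]
\item[-] $Z$ consists of existential variables and induces a connected subgraph of
the graph of $q$;
\item[-] $f$ sends every atom that mentions a variable in $Z$ to a fact of $\W_R$.
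\end{itemize}
Its \emph{boundary} $B$ is the set of terms outside $Z$ that occur in these atoms.
In particular, $t\in B$.
\end{definition}

\begin{restatable}{lemma}{LemUnique}\label{lem:unique}
There is at most one tree witness for $\alpha$. Given $q$ and $\T$, one can find
it, or see that there is none, in polynomial time.
\end{restatable}

We derive two queries from $q$, one for each kind of occurrence.
\begin{itemize}[leftmargin=*]
\item[-] To get $q_1(\tpl x,y)$, make $y$ an answer variable and replace $\alpha$
by $[R(t,y)]$.
\item[-] To get $q_2(\tpl x)$, take the tree witness for $\alpha$ and delete the
variables $Z$ and all atoms that mention them. Then add $[\theta_R(t)]$ and the
equalities $s=t$ for $s\in B\setminus\{t\}$. If there is no tree witness, then
$q_2$ is omitted from everything below.
\end{itemize}

\begin{restatable}{lemma}{LemRec}\label{lem:rec}
Both $q_1$ and $q_2$ are mixed queries with fewer existential variables than $q$.
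For every premodel $\I$ of $\K$ and every tuple $\tpl a$ of individuals,
\[
q^\I(\tpl a)\ \ge\ \sum\nolimits_{b\in\Ind}q_1^\I(\tpl a,b)\ +\ q_2^\I(\tpl a),
\]
with equality if $\I=\Can$.
\end{restatable}

The recurrence dictates the rewriting $\bar q$ of a mixed query $q$. First reduce
$q$. If no existential variable is left, replace each concept atom $A(t)$ by
$\eta_A(t)$ and erase the brackets of the frozen atoms. (The appendix shows how to
arrange the equalities to fit Definition~\ref{def:balg}.) Otherwise, put
\begin{equation}\label{eq:rew}
\bar q\ =\ (\exists y.\,\bar q_1)\ \veedot\ \bar q_2 .
\end{equation}

\begin{example}
Take $\T_{\textit{ex}}$ from Example~\ref{ex:intro}, write $P$ for
$\mathsf{sentBy}$, and let
\[
q(x)=\exists y\,\exists z.\ P(x,y)\wedge\mathsf{Courier}(y)\wedge P(z,y)\wedge
\mathsf{Urgent}(z).
\]
The tree witness for $P(x,y)$ has $Z=\{y\}$ and $B=\{x,z\}$, so $q_2$ reduces to
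$[\theta_P(x)]\wedge\mathsf{Urgent}(x)$. In $q_1$, the next atom is $P^-(y,z)$. It
has no tree witness, because $\W_{P^-}$ has no $\mathsf{Urgent}$ fact. Hence
$\bar q(x)$ is
\[
\big(\exists y\,\exists z.\ P(x,y)\wedge\eta_{\mathsf{Courier}}(y)\wedge P(z,y)
\wedge\mathsf{Urgent}(z)\big)\ \veedot\
\big(\theta_P(x)\wedge\mathsf{Urgent}(x)\big),
\]
where
$\theta_P(x)=(\mathsf{Order}(x)\vee\exists z.\,P(x,z))\setminus\exists z.\,P(x,z)$.
\end{example}

Induction on the number of existential variables now gives the following theorem,
and with it the main result of~\cite{Nikolaou17}.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
From a $\core$ TBox $\T$ and a rooted CQ $q$ with $n$ existential variables one can
compute, in time $2^n\cdot\mathrm{poly}(|q|+|\T|)$, a $\balg$-query $\bar q$ with
the following property. For every bag ABox $\A$ and every premodel $\I$ of
$\K=\langle\T,\A\rangle$,
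\[
\bar q^{\A}\ =\ q^{\Can}\ \subseteq\ q^\I .
\]
\end{restatable}

\begin{restatable}{corollary}{CorMain}\label{cor:main}
Every rooted CQ is rewritable to a $\balg$-query over every $\core$ TBox. Moreover,
if $\K$ is a satisfiable $\corebag$ ontology, then $\Can$ is a universal model for
rooted CQs.
\end{restatable}

\section{Related Work}

Corollary~\ref{cor:main} is due to Nikolaou et al.~\cite{Nikolaou17}; the journal
version is~\cite{Nikolaou19}. We take from them the canonical bag model, the
queries $\eta$ and $\theta$, and the observation that a connected anonymous part of
a match can be traded for one factor $\theta$ and some equalities. When
\eqref{eq:rew} is unfolded, it gives a sum of the same kind as their rewriting. Our
contribution is the proof: by Lemma~\ref{lem:rec}, the recurrence that generates
the rewriting is also a lower bound in every model, so universality needs no
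argument of its own.

Tree witnesses come from the set semantics. Kontchakov et al.~\cite{Kontchakov10}
attach them to role atoms and use their uniqueness in the absence of role
inclusions; Lemma~\ref{lem:unique} is a version of that observation. Bienvenu et
al.~\cite{Bienvenu13} exploit the same rigidity of matches. Kikot et
al.~\cite{Kikot12} build rewritings from sets of tree witnesses, and their method
is the starting point of~\cite{Nikolaou17}. Eiter et al.~\cite{Eiter12} eliminate
variables step by step, beginning with those matched deepest in the tree. None of
these set-based methods has to count matches.

Later work on multiplicities keeps the two-part plan of~\cite{Nikolaou17}. Cima et
al.~\cite{Cima19} add functional roles. As summarised in~\cite{Calvanese20}, both
that paper and~\cite{Nikolaou19} establish a universal model and then give a
rewriting. Two further papers treat the counting semantics of Kostylev and
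Reutter~\cite{Kostylev15}, where models are sets. Bienvenu et al.~\cite{Bienvenu20}
show that a homomorphism from the canonical $\core$ model into another model is
injective on the matches of a rooted query. Their argument is brief, but it has no
repeated facts to deal with and does not itself produce a rewriting. Calvanese et
al.~\cite{Calvanese20} allow number restrictions. For connected rooted queries they
prove universality by counting images of matches, and give a separate rewriting
algorithm. We know of no earlier proof that gets both properties from one
recurrence.

\section{Conclusion and Future Work}

For rooted CQs over $\corebag$, rewritability and universality both follow from
splitting the occurrences of a single role atom. Rootedness provides the atom, and
the absence of role inclusions makes its tree witness unique. If either restriction
is dropped, query answering becomes \textsc{coNP}-hard in data
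complexity~\cite{Nikolaou17}; we have not revisited those lower bounds. It would be
interesting to know whether a similar recurrence shortens the proofs for functional
roles and number restrictions.

\appendix
\section{Appendix}

Each result is restated here and then proved.

\LemTree*
\begin{proof}
(a) The only neighbour of $\epsilon$ is its $R$-neighbour $R$. The neighbours of
$wS$ are its $S^-$-neighbour $w$ and one $S'$-neighbour $wSS'$ for each $S'\ne S^-$
with $\exists S^-\isas\exists S'$. This gives the first claim, and the second for
concepts $\exists S'$. For atomic concepts the second claim holds by definition.

(b) We extend $h$ by induction on the length of words. Suppose that
$S(h(w),h(wS))$ is a fact of $\I$. Since $\I$ satisfies the inclusions, every $C$
with $\exists S^-\isas C$ has positive multiplicity at $h(wS)$. So the facts
$A(wS)$ are preserved, and each child $wSS'$ can be sent to an $S'$-neighbour of
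$h(wS)$.
\end{proof}

\LemCan*
\begin{proof}
For roles and atomic concepts, equality in~\eqref{eq:base} holds by definition.
Also $(\exists R)^\Can(a)=(\exists R)^\A(a)+\theta_R^\A(a)=\eta^\A_{\exists R}(a)$.
No multiplicity of $\A$ has been lowered. An inclusion $C\isa D$ of $\T$ holds at
individuals because $\eta_C^\A\subseteq\eta_D^\A$, and at anonymous elements by
Lemma~\ref{lem:tree}(a). So $\Can$ is a premodel.

Let $\I$ be a model of $\K$. If a copy of $\W_R$ is attached to $a$, then
$(\exists R)^\I(a)>0$ by~\eqref{eq:base}, so Lemma~\ref{lem:tree}(b) maps the copy
to $\I$, fixing $a$. By~\eqref{eq:base}, these maps and the identity on $\Ind$ form
a homomorphism $\Can\to\I$. It would carry any violation of a disjointness axiom in
$\Can$ to one in $\I$. Hence $\Can$ is a model.
\end{proof}

\LemUnique*
\begin{proof}
The value $f(y)=R$ is prescribed. If $f(z)\ne\epsilon$ is known and $S(z,s)$ is an
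atom, then $f(s)$ must be the $S$-neighbour of $f(z)$, which is unique by
Lemma~\ref{lem:tree}(a). Since $Z$ is connected, this propagation reaches all of
$Z$, and any term that it does not reach has the value $\epsilon$. So there is at
most one candidate. We compute it by assigning a value to each term once, and then
test it against Definition~\ref{def:tw}.
\end{proof}

\LemRec*
\begin{proof}
The first claim is clear for $q_1$. In $q_2$, every remaining term of a deleted atom
is $t$ or is equated with $t$, which is a root and occurs in a relational atom. So
$q_2$ is safe and rooted, and it has lost $y$.

Below, all valuations send $\tpl x$ to $\tpl a$, and $c\in\Ind$ is their common
value at $t$. For $v\in\Delta^\I$, let $F(v)$ be the total weight of the valuations
of $q$ with $y\mapsto v$, leaving out the factor for $\alpha$. Let $G$ be the total
weight of the valuations of $q_2$, leaving out the factor for the new atom
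$[\theta_R(t)]$; put $G=0$ if there is no tree witness. Then
\[
q^\I(\tpl a)=\sum\nolimits_v R^\I(c,v)\,F(v),\qquad
q_1^\I(\tpl a,b)=R^\A(c,b)\,F(b),\qquad
q_2^\I(\tpl a)=\theta_R^\A(c)\,G .
\]
Let $e(v)=R^\I(c,v)-R^\A(c,v)\ge0$ be the surplus at $v$, where $R^\A(c,v)=0$ for
$v\notin\Ind$. Then
\[
q^\I(\tpl a)=\sum_{b\in\Ind}q_1^\I(\tpl a,b)+\sum_v e(v)\,F(v),
\qquad
\sum_v e(v)=(\exists R)^\I(c)-(\exists R)^\A(c)\ \ge\ \theta_R^\A(c).
\]
Only finite numbers are subtracted here. The last inequality comes
from~\eqref{eq:base}, and is an equality for $\Can$ by Lemma~\ref{lem:can}. So we
fix $v$ with $e(v)>0$, and it remains to show that $F(v)\ge G$, with equality if
$\I=\Can$.

\smallskip\noindent\emph{The inequality.}
We may assume that the tree witness $f$ exists. Take $h\colon\W_R\to\I$ with
$h(\epsilon)=c$ and $h(R)=v$ from Lemma~\ref{lem:tree}(b). Each valuation of $q_2$
sends $B$ to $c$, so it agrees with $h\circ f$ on $B$. Extend it to $Z$ by
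$h\circ f$. The result is a valuation of $q$ with $y\mapsto v$. It sends each
deleted atom to a fact, so these atoms contribute factors of at least $1$, and the
other factors are unchanged. Distinct valuations have distinct extensions. Hence
$F(v)\ge G$.

\smallskip\noindent\emph{The equality.}
Let $\I=\Can$. Since $e(v)>0$, the element $v$ is the node $R$ of a copy of $\W_R$
attached to $c$. Choose $h$ to be the natural bijection onto this copy. Facts with
an anonymous element have multiplicity $1$, so the extensions above contribute
exactly $G$ to $F(v)$.

We show that every valuation $\lambda$ with a non-zero contribution to $F(v)$ is such
an extension. The terms that $\lambda$ sends to anonymous elements are existential
variables. Let $Z'$ be the component of $y$ in the subgraph that they induce. The
anonymous elements of the copy have no neighbours outside the copy, and its only
individual is $c$. So $\lambda$ sends every atom that mentions $Z'$ to a fact of the
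copy, and sends the terms of these atoms that lie outside $Z'$ to $c$. The map that
equals $h^{-1}\circ\lambda$ on $Z'$ and $\epsilon$ elsewhere is therefore a tree
witness. In particular, $F(v)=0=G$ if no tree witness exists. Otherwise this map is
$f$, by Lemma~\ref{lem:unique}. Thus $\lambda$ sends $B$ to $c$ and equals $h\circ f$
on $Z$, so it is the extension of a valuation of $q_2$.
\end{proof}

\ThmMain*
\begin{proof}
Let $\bar q$ be as in Section~\ref{sec:rew}; it depends only on $q$ and $\T$. We show
for every mixed query $q$ that $\bar q^\A\subseteq q^\I$ for all premodels $\I$, with
equality for $\I=\Can$. We use induction on the number of existential variables, and
may assume that $q$ is reduced.

If there are no existential variables, we compare the two products factor by factor.
Frozen atoms and equalities have the same value on both sides. The other atoms are
covered by~\eqref{eq:base} and Lemma~\ref{lem:can}. If there is an existential
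variable, then \eqref{eq:rew}, the induction hypothesis and Lemma~\ref{lem:rec} give
\[
\bar q^\A(\tpl a)
=\sum_{b\in\Ind}\bar q_1^\A(\tpl a,b)+\bar q_2^\A(\tpl a)
\ \le\ \sum_{b\in\Ind}q_1^\I(\tpl a,b)+q_2^\I(\tpl a)
\ \le\ q^\I(\tpl a),
\]
and both inequalities are equalities for $\I=\Can$.

The conjunction in the base case can be put into the syntax of
Definition~\ref{def:balg} without changing its value. Its equalities divide the terms
into classes. In each class that has a variable, choose one such variable $x$.
Substitute $x$ for the other members $s$ of the class in the relational atoms, and
replace the equalities of the class by the equalities $x=s$. By safety, $x$ now occurs
in a relational atom, so these equalities may be appended after the relational
conjuncts. Call the result $p$. Any remaining equalities are between individuals. Use
$p$ if they are all true, and $p\setminus p$ otherwise.

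Finally, the recursion is at most binary and has depth at most $n$. Each step adds at
most one equality per term and does not increase the number of relational atoms. By
Lemma~\ref{lem:unique}, each step therefore takes polynomial time.
\end{proof}

\CorMain*
\begin{proof}
If $\K$ is satisfiable, then $\Can$ is a model by Lemma~\ref{lem:can}. By
Theorem~\ref{thm:main}, it attains the minimum that defines $q^\K$. Hence
$q^\K=q^\Can=\bar q^\A$.
\end{proof}

\begin{remark}\label{rem:una}
Nikolaou et al.\ also consider interpretations in which individuals $a\ne b$ may
denote the same element $a^\I=b^\I$. The multiplicity of a fact must then be at least
the sum of the multiplicities of all assertions that denote it. The proof covers this
variant. Write $b^\I$ wherever $b$ is used as an element of $\I$, evaluate frozen
atoms on the names $\tpl a$, and put
$e(v)=R^\I(c^\I,v)-\sum_{b:\,b^\I=v}R^\A(c,b)$. The condition on sums gives
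\eqref{eq:base} and $e(v)\ge0$. In the base case, an equality that holds in $\A$ also
holds in $\I$, which is all that the inequality needs. Nothing changes for $\Can$.
\end{remark}

\end{document}
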